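\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}

\title{Matrix Completion with Hierarchical Graph Side Information:\\ Sharp Thresholds for Growing Hierarchies and Unknown Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact completion of an $n\times m$ rating matrix over $\F$ with the help of a hierarchical social graph. Users form $c$ clusters of $g$ groups, and any $r$ rating vectors of a cluster span the others. Elmahdy, Ahn, Suh and Mohajer found a three-term threshold for constant $(c,g,r,q)$. We determine the sharp threshold when all four parameters may grow and the linear relations are unknown. It has a fourth term, which requires $\log(cgr)$ units of information per group and item. This term can dominate once $g$ exceeds $\log m/\log\log m$, and it caps the gain from linear dependence. For square matrices the result allows any $o(n/\log n)$ groups. We also find the sharp threshold for matrices whose rank does not depend on a small set of items. There the fourth term is absent, and the number of samples can be as small as a constant times the number of degrees of freedom.
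\end{abstract}

\section{Introduction}
A recommender system sees few ratings, but it often also sees a social graph, and connected users tend to rate alike. Ahn et al.~\cite{ahn18} and Yoon et al.~\cite{yoon} computed how many ratings such a graph saves when each community shares one rating vector. Elmahdy, Ahn, Suh and Mohajer~\cite{source} added a second level. Each of $c$ clusters splits into $g$ groups, and any $r$ of the $g$ rating vectors span the rest. Their main theorem, proved for all constant $(c,g,r,q)$ in~\cite{journal}, gives the optimal observation probability as a maximum of three terms. The first is proportional to
\begin{equation}\label{eq:old}
\frac{gc}{g-r+1}\cdot\frac{\log m}{n},
\end{equation}
so linear dependence saves a factor $g-r+1$.

This saving is largest when there are many groups, a case those papers do not cover. Formula~\eqref{eq:old} cannot persist there: for $r=g/2$ it does not grow with the rank. It is also natural to ask what happens when the linear relations must be learned, since the achievability proof in~\cite{source} gives them to the decoder.

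{\bf Contributions:} Theorem~\ref{thm:main} gives the sharp threshold for growing $(c,g,r,q)$ and unknown relations. The term~\eqref{eq:old} changes, and a fourth regime appears in which learning the relations is the bottleneck. Theorem~\ref{thm:spread} gives the sharp threshold under a finite-field incoherence condition. In that case the relations can be learned at no first-order cost, and~\eqref{eq:old} is replaced by a binomial quantile. Both thresholds reduce to that of~\cite{source,journal} for constant parameters. The results are information-theoretic; our estimators do not run in polynomial time.

{\bf Related works:} The closest results are those of~\cite{source,journal}. Other extensions of~\cite{ahn18} add an item graph~\cite{zts} or discrete preference levels~\cite{jo}. Recovery of a fixed number of communities with general vertex data is treated in~\cite{dbm}. Growing numbers of clusters appear in~\cite{aditya,xu}, with no graph and no linear relations. Low-rank recovery over finite alphabets without side information is studied in~\cite{vish,tbd,sol}.

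Several of our arguments have known ancestors. Refining a rough clustering with fresh data is standard~\cite{as}. The converse uses the column changes and user swaps of~\cite{ahn18,source} and exponential tilting as in~\cite{zz}. The fourth term is a relative of the coherence obstruction of Cand\`es and Tao~\cite{ct}. The waiting time for $r$ out of $g$ coupons, which underlies Theorem~\ref{thm:spread}, also governs the coverage depth of MDS codes in DNA storage~\cite{barlev}.

{\bf Notations:} Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\dH$ is Hamming distance. The rows of $V$ indexed by $T$ form $V_T$. Limits are taken as $n\to\infty$, and ``whp'' means with probability $1-o(1)$, uniformly over instances.

\section{Problem Formulation}
{\bf Setting:} Let $c,g\ge2$ and $1\le r\le g$, and put
\[
K=cg,\qquad s=n/K,\qquad d=g-r+1 .
\]
A \emph{labelling} is a map $\sigma:[n]\to[K]$ whose fibres $G_a$, the groups, all have size $s$. An \emph{instance} consists of a labelling $\sigma$, a partition $\pi$ of $[K]$ into $c$ clusters of size $g$, and a matrix $V\in\F^{K\times m}$ with rows $v_a$. Row $u$ of the rating matrix $M$ is $v_{\sigma(u)}$.

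As in~\cite[Theorem 1]{source}, for each cluster $T$ we require that any $r$ rows of $V_T$ span all its rows. Equivalently,
\begin{equation}\label{eq:code}
\text{every nonzero vector in the column space of $V_T$ has weight at least $d$.}
\end{equation}
We call this column space the \emph{code} of $T$. Its dimension is at most $r$, it may vary with $T$, and it is not revealed. As in~\cite{journal}, we require $\dH(v_a,v_b)\ge\delta_gm$ for distinct groups in one cluster and $\dH(v_a,v_b)\ge\delta_cm$ across clusters.

A linear code of length $g$, dimension $r$ and distance $d$ is MDS. We call it \emph{proper} if no two coordinates agree on all codewords, which is automatic for $r\ge2$. A proper MDS code exists if $q>g$: take a Reed--Solomon code or, for $r=1$, the span of a vector with distinct nonzero entries.

{\bf Problem of interest:} The estimator sees a matrix $Y$ and an independent graph $\mathcal G$. Each entry of $M$ is observed independently with probability $p$. An observed entry is correct with probability $1-\theta$ and equals each other symbol with probability $\theta'=\theta/(q-1)$. Edges are independent, with probability $\alpha$ inside a group, $\beta$ between groups of one cluster, and $\gamma$ between clusters, where $\alpha\ge\beta\ge\gamma$. The scalar parameters are known.

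{\bf Performance metric:} For an estimator $\psi$, let $P_e(\psi)$ be the maximum of $\P[\psi(Y,\mathcal G)\ne M]$ over instances. A sharp threshold $p^\star$ for $P_e\to0$ corresponds to the sample complexity $nmp^\star$.

\section{Optimal sample complexity}
Put $I_\theta=(\sqrt{1-\theta}-\sqrt{\theta'})^2$ and, following~\cite{source},
\[
I_g=(\sqrt\alpha-\sqrt\beta)^2,\qquad I_{c1}=(\sqrt\alpha-\sqrt\gamma)^2,\qquad I_{c2}=(\sqrt\beta-\sqrt\gamma)^2 .
\]
For $x>0$ and $\epsilon\in(-1,1)$ define
\[
p_\epsilon(x)=\frac1{I_\theta}\max\left\{\frac{(1+\epsilon)x}{s},\ \frac{(1+\epsilon)\log n-sI_g}{\delta_gm},\ \frac{(1+\epsilon)\log n-sI_{c1}-(g-1)sI_{c2}}{\delta_cm}\right\}.
\]
The threshold of~\cite{source,journal} is $p_0(d^{-1}\log m)$. Ours uses
\[
\Phi_1=\frac{\log(cm)}{d}+\log\frac gd,\qquad \Phi_2=\log(cgr),\qquad \Phi=\max\{\Phi_1,\Phi_2\}.
\]
The parameters $c,g,r,q$ may depend on $n$, subject to the following assumptions.
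\begin{itemize}
\item[(A1)] $m=\omega(\log n)$, $s=\omega(\log(nm))$, $r\le m$ and $\alpha=o(1)$. The numbers $\delta_g,\delta_c>0$ and $\theta\ge0$ are constants, and $\theta<1-1/q$.
\item[(A2)] $K=n^{o(1)}$, or $m=\omega(s)$, or $sI_g=\omega(\log K)$.
\item[(A3)] $\log c=o(\Phi)$, or $s^2I_{c2}\ge12\log n$.
\end{itemize}
Note that $\Phi\ge\max\{K^{-1}\log m,\log K\}\to\infty$. So (A3) is automatic for bounded $c$. Otherwise it asks that the $s^2$ pairs between two known groups reveal whether they share a cluster. It suffices that each subsequence have a further subsequence satisfying (A2). In this sense (A2) is automatic when $m=\Omega(n)$.

\begin{theorem}[Information-theoretic limits]\label{thm:main}
Assume (A1)--(A3) and fix $\epsilon\in(0,1)$. If $p\ge p_\epsilon(\Phi)$, then $P_e(\psi)\to0$ for some estimator $\psi$.

Conversely, let $\delta_g,\delta_c<1-1/q$. Suppose that $q>g$ and $r\ge2$, or that $K$ is bounded and a proper MDS code exists. If $p\le p_{-\epsilon}(\Phi)$, then $P_e(\psi)\to1$ for every $\psi$. Thus
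\begin{multline*}
p^\star=\frac1{I_\theta}\max\Bigg\{\frac{gc}{n}\left(\frac{\log(cm)}{g-r+1}+\log\frac g{g-r+1}\right),\ \ \frac{gc}{n}\log(cgr),\\
\frac{\log n-\frac n{gc}I_g}{\delta_gm},\ \ \frac{\log n-\frac n{gc}I_{c1}-\frac{(g-1)n}{gc}I_{c2}}{\delta_cm}\Bigg\}.
\end{multline*}
\end{theorem}
\begin{proof}[Proof sketch]
The groups can be recovered without using the codes. Given the groups, a competitor to $V$ can be wrong in two ways. If its code contains a true column, then any change to that column has weight at least $d$, and $\Phi_1$ pays for excluding this. The other columns form the complement of a flat in a configuration of rank at most $r$. There are at most $r^k$ such sets of size $k$, whatever $m$ and $q$ are, and $\Phi_2$ pays for excluding them. For the converse to $\Phi_2$, we construct codes that are pinned down by a few items, on which single entries can be changed without violating~\eqref{eq:code}. The full proof is in the supplementary material.
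\end{proof}

These hard instances suggest an incoherence condition. Call an instance \emph{$w$-spread} if $V$ has rank $cr$ after the deletion of any $w$ columns. If $w,K=o(m)$, independent uniform columns from a product of MDS codes have this property whp (see the proof of Lemma~\ref{lem:base}). Define $\Phi_0>0$ by
\begin{equation}\label{eq:phi0}
\P\big[\Bin(g,e^{-\Phi_0})\ge d\big]=\frac1{cm}.
\end{equation}

\begin{theorem}[Spread matrices]\label{thm:spread}
Assume (A1), $sI_g=\omega(\log K)$, $w=\omega(K^2\log q)$ and $w=o(m)$. Assume also that $q>g$ or that $g$ is bounded. Restrict $P_e$ to $w$-spread instances and fix $\epsilon\in(0,1)$. If $p\ge p_\epsilon(\Phi_0)$, then $P_e(\psi)\to0$ for some $\psi$.

Conversely, let $\delta_g,\delta_c<1-1/q$ and suppose that a proper MDS code exists. If $p\le p_{-\epsilon}(\Phi_0)$, then $P_e(\psi)\to1$ for every $\psi$, even if $\psi$ is told the codes.
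\end{theorem}

\begin{remark}[Constant parameters]
For constant $(c,g,r,q)$, both $\Phi$ and $\Phi_0$ equal $d^{-1}\log m+O(1)$. Assumptions (A2) and (A3) hold, and the size conditions in (A1) become $m=\omega(\log n)$ and $\log m=o(n)$. We recover the threshold of~\cite{source,journal}, for unknown codes and any edge probabilities tending to zero. Our converse uses the restriction $\delta_g,\delta_c<1-1/q$ only to construct matrices with the prescribed distances.
\end{remark}

\begin{remark}[Code-limited regime]
Fix $c$ and $r\ge2$, and let $q>g$. Then $\Phi\sim d^{-1}\log m$ if and only if $g\log g\le(1+o(1))\log m$. This is the exact range in which~\eqref{eq:old} remains valid. Beyond it $\Phi\sim\log g$, and the saving from linear dependence is no longer proportional to $d$.
\end{remark}

\begin{remark}[Item-limited regime]
If $\min\{r,d\}=\omega(\log(cm))$, Chernoff bounds in~\eqref{eq:phi0} give $\Phi_0\sim\log(g/d)$. The first term in Theorem~\ref{thm:spread} then amounts to $(1+o(1))\,mK\log(g/d)/(1-\theta)$ samples. For $r=o(g)$ this is $(1+o(1))\,crm/(1-\theta)$, one correct sample per free symbol.

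For example, let $m=n$, $c=2$, $g=2r\sim n^{1/4}$, $g<q\le2g$, $w\sim n^{2/3}$ and $sI_g=\omega(\log n)$. Extrapolating~\eqref{eq:old} would give $O(n\log n)$ samples. The true sample complexity is asymptotic to $n^{5/4}\log n/(1-\theta)$ in the worst case, and to $(2\log2)\,n^{5/4}/(1-\theta)$ for spread matrices.
\end{remark}

\begin{remark}[Open cases]
We do not determine the threshold when (A2) or (A3) fails and Theorem~\ref{thm:spread} does not apply, nor for intermediate $w$. For growing $K$ with $r=1$ or $q\le g$, Theorem~\ref{thm:main} gives only an upper bound.
\end{remark}

\section{Proposed Algorithm}
\subsection{Algorithm Description}
The \emph{agreement} of a labelling $\sigma'$ and a matrix $V'$ with a sample $Y$ is
\[
A_Y(\sigma',V')=|\{(u,j):Y_{uj}=V'_{\sigma'(u),j}\}|.
\]
Two labellings are \emph{$\eta$-close} if, for every label, their fibres share at least $(1-\eta)s$ users. The estimator for Theorem~\ref{thm:main} has three phases.

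\textbf{Phase 1 (Almost Exact Recovery of Groups):} Find a labelling $\sigma^0$ that is $\eta/2$-close to $\sigma$ after renaming labels, for some $\eta=o(1)$. We use either the graph (Lemma~\ref{lem:graph}) or a small pilot sample of ratings (Lemma~\ref{lem:pilot}). The pilot also gives an approximation $\widehat V$ of $V$.

\textbf{Phase 2 (Exact Recovery of Groups):} Let $Y'$ be the ratings outside the pilot; if Phase 1 used the graph, let $Y'$ be empty. Among the labellings $\sigma'$ that are $\eta/2$-close to $\sigma^0$, maximize
\begin{equation}\label{eq:score}
\exp\big(tA_{Y'}(\sigma',\widehat V)\big)\sqrt{\P[\mathcal G\mid\sigma',\pi']},
\end{equation}
where $t$ is a suitable constant. If $s^2I_{c2}\ge12\log n$, maximize over $\pi'$ too. Otherwise compute the graph likelihood with $\gamma$ replaced by $\beta$, so that it does not depend on $\pi'$.

\textbf{Phase 3 (Exact Recovery of Rating Vectors):} With the labelling from Phase 2, maximize the agreement with $Y$ over all $V'$ that satisfy~\eqref{eq:code} for some partition $\pi'$ into clusters. If Phase 2 returned a partition, allow only that one.

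For Theorem~\ref{thm:spread} the rating vectors are recovered before Phase 2. We decode each item once for every possible column space, and choose among the results by their agreement with held-out ratings.

\subsection{Computational Complexity}
Each phase is an exhaustive search. We do not know whether the thresholds can be attained in polynomial time for growing $r$ and $g$.

\newpage
\section*{\centering Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{List of Underlying Assumptions and Basic Facts}
Assumption (A1) is in force throughout. Write $L=\log(cm)$, $\mu=sp$, and
\[
J_g(p)=\delta_gmpI_\theta+sI_g,\qquad J_c(p)=\delta_cmpI_\theta+sI_{c1}+(g-1)sI_{c2}.
\]
A \emph{cell} $(a,j)$ of a labelling is the set of $s$ entries in column $j$ whose users have label $a$.
\begin{itemize}
\item It suffices to prove each limit along a further subsequence of any subsequence. So we may assume that $q$ is constant or tends to infinity, that $K=n^{o(1)}$ or $\log K=\Omega(\log n)$, and similarly for other dichotomies.
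\item Since $\theta$ is constant and $q$ is an integer, $1-\theta\ge1-\theta-\theta'\ge I_\theta=\Omega(1)$.
\item For achievability we discard ratings at random until $p=p_\epsilon(\cdot)$. Then (A1) and Lemma~\ref{lem:phi} give $p=o(1)$ in all proofs.
\item Let $I(t)=(1-\theta)(1-e^{-t})-\theta'(e^t-1)$. For any $y\ne M_{uj}$,
\begin{equation}\label{eq:mgf}
\E\exp\big(t\mathbf 1[Y_{uj}=y]-t\mathbf 1[Y_{uj}=M_{uj}]\big)=1-pI(t).
\end{equation}
For each $\kappa>0$ there is a constant $t>0$ with $I(t)\ge(1-\kappa)I_\theta$ for large $n$. If $\theta'$ is a positive constant, take $e^{2t}=(1-\theta)/\theta'$. If $\theta'\to0$, take $t$ large.
\item If $X$ is a sum of independent Bernoulli variables, $\E X\le N$ and $0<h\le N$, then
\begin{equation}\label{eq:chernoff}
\P[\pm(X-\E X)\ge h]\le e^{-h^2/(3N)}.
\end{equation}
\end{itemize}
All lemmas below are proved in the appendices.

\begin{lemma}\label{lem:phi}
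Let $\Lambda(x)=-\log\P[\Bin(g,e^{-x})\ge d]$. Then $\Lambda(a\Phi_0)\ge aL$ for $a\ge1$, and $\Lambda(a\Phi_0)\le aL$ for $0\le a\le1$. Moreover,
\[
\Phi_1-4\le\Phi_0\le\Phi_1+1,\qquad d\Phi_0\ge L,\qquad g(1-e^{-\Phi_0})\ge r-1,\qquad g\Phi_0\ge r/2 .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
\subsection{Achievability proof}
The hypothesis reads
\begin{equation}\label{eq:suff}
\mu I_\theta\ge(1+\epsilon)\Phi,\qquad \min\{J_g(p),J_c(p)\}\ge(1+\epsilon)\log n .
\end{equation}
The first three lemmas handle Phases 1 and 2.

\begin{lemma}\label{lem:graph}
If $sI_g=\omega(\log K)$, one can compute from $\mathcal G$ a labelling that whp is $o(1)$-close to $\sigma$ after renaming labels.
\end{lemma}

\begin{lemma}\label{lem:pilot}
Let ratings be observed at a rate $p_1$ with $sp_1\to\infty$ and $mp_1=\omega(\log K)$. One can compute from them $\sigma^0$ and $\widehat V$ such that whp, after renaming labels, $\sigma^0$ is $o(1)$-close to $\sigma$ and $\max_a\dH(\widehat v_a,v_a)=o(m)$.
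\end{lemma}

\begin{lemma}\label{lem:exact}
Let $\eta=o(1)$. Suppose that $mp'+sI_g=\omega(\log K)$ and that $\min\{J_g(p'),J_c(p')\}\ge(1+\epsilon')\log n$ for a constant $\epsilon'>0$. Let $Y'$, independent of $\mathcal G$, observe at rate $p'$ the entries outside a deterministic set with $o(m)$ entries per row. If $p'>0$, let $\widehat V$ be deterministic with $\max_a\dH(\widehat v_a,v_a)=o(m)$.

Then, for a suitable constant $t$, whp $\sigma$ is the unique maximizer of~\eqref{eq:score} among the labellings $\eta$-close to $\sigma$. If $s^2I_{c2}\ge12\log n$, this holds for the pair $(\sigma,\pi)$.
\end{lemma}

The \emph{margin} $D_{aj}$ of a cell is the number of its observations equal to $V_{aj}$, minus the largest count of any other symbol.

\begin{lemma}\label{lem:margin}
Form the cells from a deterministic labelling that is $o(1)$-close to $\sigma$. Suppose that $\mu I_\theta\ge(1+\epsilon)x$, where $x\to\infty$ and $x\ge\Phi_1-4$. Put $z=e^{-(1+\epsilon/2)x}$. For large $n$:
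\begin{itemize}
\item[(i)] The margins of any $k$ distinct cells have nonpositive sum with probability at most $z^k$.
\item[(ii)] Fix an item $j$ and a set $B$ of at most $ge^{o(x)}$ labels. With probability $1-o(e^{-L})$, every $W\subseteq B$ with $|W|\ge d$ has $\sum_{a\in W}D_{aj}>0$.
\end{itemize}
\end{lemma}

A \emph{cut} of a finite family of vectors $(y_j)$ is a set $\{j:y_j\notin U\}$, where $U$ is a linear subspace.

\begin{lemma}\label{lem:cut}
A family of rank at most $\rho$ has at most $\rho^k$ cuts of size $k\ge1$.
\end{lemma}

\paragraph{Recovery of the groups.}
We may assume that one of the following holds:
\begin{itemize}
\item[(a)] $mp=\omega(\log K)$;
\item[(b)] $sI_g=\omega(\log K)$ and $\min\{J_g(0),J_c(0)\}\ge(1+\epsilon/2)\log n$.
\end{itemize}
Indeed, if $K=n^{o(1)}$, then $mp=\Omega(\log n)$ gives (a), while $mp=o(\log n)$ and~\eqref{eq:suff} give (b). If $\log K=\Omega(\log n)$, use (A2). Either $m=\omega(s)$, and $\mu\ge\log K$ gives (a), or $sI_{c1}\ge sI_g=\omega(\log n)$, which gives (b).

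In case (b), apply Lemma~\ref{lem:graph} and then Lemma~\ref{lem:exact} with $p'=0$.

In case (a), choose $p_1=o(p)$ with $sp_1\to\infty$ and $mp_1=\omega(\log K)$. Put each observation in the pilot with probability $p_1/p$, and apply Lemma~\ref{lem:pilot}. By Hoeffding's inequality, whp each row has at most $mp_1+\sqrt{m\log n}=o(m)$ pilot entries. Given the pilot, the other entries are observed independently at rate $p'=(p-p_1)/(1-p_1)=(1-o(1))p$. So Lemma~\ref{lem:exact} applies.

In both cases the labellings searched in Phase 2 include $\sigma$, and all are $\eta$-close to $\sigma$. Hence Phase 2 whp returns $\sigma$, and also $\pi$ if $s^2I_{c2}\ge12\log n$.

\paragraph{Recovery of the rating vectors.}
It remains to show that Phase 3 succeeds whp when given the true labelling, together with $\pi$ if $s^2I_{c2}\ge12\log n$. In that case call the clusters \emph{blocks}. Otherwise let $[K]$ be the only block; then $c=e^{o(\Phi)}$ by (A3). Either way there are at most $c$ blocks, each block $B$ has size $b\le ge^{o(\Phi)}$, and $V_B$ has rank at most $\rho=re^{o(\Phi)}$. Consider two events.
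\begin{itemize}
\item[$E_1$:] For every block $B$, item $j$ and $W\subseteq B$ with $|W|\ge d$, we have $\sum_{a\in W}D_{aj}>0$.
\item[$E_2$:] For every block $B$, nonempty cut $\cJ$ of the columns of $V_B$, and nonempty sets $W_j\subseteq B$ $(j\in\cJ)$, we have $\sum_{j\in\cJ}\sum_{a\in W_j}D_{aj}>0$.
\end{itemize}
Apply Lemma~\ref{lem:margin} with $x=\Phi$. Part (ii) and a union bound over at most $cm$ pairs $(B,j)$ show that $E_1$ holds whp. Part (i) and Lemma~\ref{lem:cut} give
\[
\P[E_2\text{ fails}]\le c\sum_{k\ge1}\rho^k\big((1+z)^b-1\big)^k=O(c\rho bz)=o(1),
\]
because $c\rho bz\le e^{\Phi_2+o(\Phi)-(1+\epsilon/2)\Phi}\to0$.

Assume both events, and let $V'\ne V$ be a candidate with partition $\pi'$. Fix a cluster $T$ of $\pi'$. It lies in a block $B$. Put $W_j=\{a\in T:V'_{aj}\ne V_{aj}\}$. On the cells of $T$, the agreement of $V$ exceeds that of $V'$ by at least
\begin{equation}\label{eq:loss}
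\sum_{j\in[m]}\sum_{a\in W_j}D_{aj}.
\end{equation}
Let $C'$ be the column space of $V'_T$, and let $\cJ$ be the set of $j$ for which column $j$ of $V_T$ lies outside $C'$. This is a cut of the columns of $V_B$, with $U=\{y\in\F^B:y_T\in C'\}$. For $j\in\cJ$, the set $W_j$ is nonempty. For $j\notin\cJ$, the two columns differ by an element of $C'$, so $W_j$ is empty or $|W_j|\ge d$. By $E_1$ and $E_2$, the sum~\eqref{eq:loss} is positive unless $V'_T=V_T$. Summing over $T$ shows that $V$ is the unique maximizer. \hfill$\blacksquare$

\subsection{Converse Proof}
In each regime we draw the truth uniformly from a finite family $\cF$ of instances with distinct rating matrices. A \emph{rival} is a member of $\cF$ whose likelihood is at least half that of the truth. If an estimator is correct and there are at least $N$ rivals, its output has posterior probability at most $2/N$. Hence
\[
\P[\psi=M]\le2/N+\P[\text{there are fewer than $N$ rivals}].
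\]
So it suffices to show that the number of rivals tends to infinity in probability.

\begin{lemma}\label{lem:tilt}
Let $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ be laws on a finite set that are exchanged by a bijection of that set. Suppose that $B_i=\sum_x\sqrt{P_i(x)Q_i(x)}\ge1/2$ for all $i$, and put $J=-\sum_i\log B_i$. Then
\[
P\{x:Q(x)\ge P(x)\}\ge\tfrac14e^{-J-4\sqrt J}.
\]
\end{lemma}
A rating entry whose true value differs under $P$ and $Q$ has $B_i=1-pI_\theta$. An edge with probabilities $a,b=o(1)$ has $-\log B_i=(\frac12+o(1))(\sqrt a-\sqrt b)^2$.

\begin{lemma}\label{lem:base}
Let $\delta_g,\delta_c<1-1/q$, let $C$ be a proper MDS code, and let $\kappa>0$ be a small constant. For large $n$ there is $V$ with columns in $C^c$ whose row distances are at least $(\delta_g+\kappa)m$ within clusters and at least $(\delta_c+\kappa)m$ across clusters. We may further require either a pair within a cluster at distance at most $(\delta_g+3\kappa)m$, or a pair across clusters at distance at most $(\delta_c+3\kappa)m$. If $K,w'=o(m)$, then $V$ can also be taken $w'$-spread.
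\end{lemma}

\paragraph{Failure Proof for the Item-Limited Regime.}
Suppose that $\mu I_\theta\le(1-\epsilon)\Phi_0$. Fix $\sigma,\pi$ and take $V$ from Lemma~\ref{lem:base}. Form $\cF$ by letting the first $m'=\lceil m/\log m\rceil$ columns range over $C^c$. The distance constraints survive because $m'=o(m)$.

For each cluster and each of these items, consider the event that another codeword of $C$ is at least as likely as the true one. Given the truth, these $cm'$ events are independent, and each yields a different rival. We show that each has probability at least $e^{-(1-\epsilon/2)L}$. This suffices, since $cm'e^{-(1-\epsilon/2)L}\to\infty$.

Let $q\to\infty$, so that $I_\theta\sim1-\theta$. A cell has no correct observation with probability $(1-p(1-\theta))^s\ge e^{-(1-\epsilon/2)\Phi_0}$. By Lemma~\ref{lem:phi}, at least $d$ of the $g$ cells are of this kind with probability at least $e^{-(1-\epsilon/2)L}$. Since $\dim C=r$, some nonzero codeword vanishes outside these $d$ cells. Adding it to the truth cannot lower the agreement, and so cannot lower the likelihood.

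If $q$ is constant, then $g$ is bounded and $d\Phi_0\le L+O(1)$. Add a fixed codeword of weight $d$ to the truth. Lemma~\ref{lem:tilt} applies with $J=(1+o(1))d\mu I_\theta\le(1-\epsilon+o(1))L$ and gives the claim.

\paragraph{Failure Proof for the Code-Limited Regime.}
Suppose that $\mu I_\theta\le(1-\epsilon)\log(Kr)$, with $K\to\infty$, $q>g$ and $r\ge2$. Fix $\sigma,\pi$ and distinct nonzero $\lambda_1,\dots,\lambda_g\in\F$. Put $k=\lceil r/\log K\rceil=o(m)$. Give group $i$ of cluster $T$ the rating vector
\[
\lambda_i\,(y_T,\ \xi_{T,i}),\qquad y_T\in\F^{m-k},\quad \xi_{T,i}\in\F^k .
\]
For independent uniform $y_T$, any two rows differ in each of the first $m-k$ positions with probability $1-1/q$. By Hoeffding's inequality and $m=\omega(\log K)$, we can fix the $y_T$ so that these positions alone satisfy all distance constraints.

Every vector in the code of $T$ has the form $(\lambda_i\varphi(\xi_{T,i}))_{i\le g}$ for an affine function $\varphi$ on $\F^k$. So~\eqref{eq:code} holds if $(\xi_{T,i})_{i\le g}$ belongs to
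\[
\cP=\{(\xi_1,\dots,\xi_g):\text{no affine hyperplane contains $\xi_i$ for $r$ indices $i$}\}.
\]
Call a member of $\cP$ \emph{flexible} if each of its $gk$ scalar entries can be changed, on its own, to some other value without leaving $\cP$. We claim that $\cP$ is nonempty and that a fraction $1-o(1)$ of it is flexible.

If $k=1$, hyperplanes are points. Tuples of distinct values lie in $\cP$. In any member of $\cP$, any entry can be moved to an unused value, since $q>g$ and $r\ge2$.

If $k\ge2$, then $r>\log K\to\infty$ and $k\le2r/\log K\le r-1$. There are at most $2q^k$ hyperplanes. A uniform tuple therefore has $r-1$ points on a common hyperplane with probability at most
\[
2q^k\binom g{r-1}q^{-(r-1)}\le\frac{2g^k}{(r-1)!}\le\frac{2e^{2r}}{(r-1)!}\to0 .
\]
Every other tuple lies in $\cP$ and stays there when one point is moved. This proves the claim.

Form $\cF$ by letting each cluster range over $\cP$. By Markov's inequality, whp at least half the clusters of the truth are flexible. Then at least $Kk/2\ge Kr/(2\log K)$ entries of $V$ can each be changed alone within $\cF$. Fix one change for each such entry. By Lemma~\ref{lem:tilt} with $J=(1+o(1))\mu I_\theta$, each is a rival with probability at least $(Kr)^{-(1-\epsilon/2)}$. These events concern distinct cells and are independent. Hence the number of rivals tends to infinity.

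\begin{remark}
The term $\Phi_2$ is also necessary if the rank of each cluster must be exactly $r$, provided that $r=o(m)$ and $q\ge\binom{g-1}{r-1}+2$. Take $k=r-1$ above. Then $\cP$ consists of the tuples in which any $r$ points are affinely independent, and it contains tuples on the moment curve. A coordinate line through one point meets each hyperplane spanned by $r-1$ other points at most once. So every member of $\cP$ is flexible, and the same count applies.
\end{remark}

\paragraph{Failure Proof for the Grouping- and Clustering-Limited Regimes.}
Suppose that $K=n^{o(1)}$ and that $J_g(p)$ or $J_c(p)$ is at most $(1-\epsilon)\log n$. Take $V$ from Lemma~\ref{lem:base} with a close pair $a,b$ of the corresponding kind. Fix a set $U$ consisting of $s'=\lfloor s/\log^2n\rfloor=n^{1-o(1)}$ users from each of $G_a$ and $G_b$. Form $\cF$ by dividing $U$ equally between these two labels in all possible ways.

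For $u\in U$, let $X_u$ consist of the ratings of $u$ and its edges to $[n]\setminus U$. Given the truth, the $X_u$ are independent. Their laws $P$ and $Q$ under the labels $a$ and $b$ are exchanged by the following bijection. Swap the symbols $V_{aj}$ and $V_{bj}$ in each column $j$, swap $G_a\setminus U$ with $G_b\setminus U$, and, if the clusters differ, swap their remaining groups. For small $\kappa$, the exponent in Lemma~\ref{lem:tilt} is at most $(1-\epsilon/2)\log n$. So, with probability at least $n^{-1+\epsilon/3}$, $X_u$ is at least as likely under the wrong label as under the true one.

Fix $N$. Whp there are $N$ such users with each label; pair them using only the truth and the $X_u$. Swapping a pair does not lower the likelihood of the data outside the edges within $U$. Those edges are independent of the $X_u$. The swap changes their law by a squared Hellinger distance $O(s'I_g)$ in the grouping case and $O(s'I_{c1})$ in the clustering case. In each case this is $O(1/\log n)$, so the total variation distance is $o(1)$. A likelihood ratio is below $1/2$ with probability at most twice the total variation distance. Hence whp all $N$ swaps are rivals.

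\paragraph{Conclusion.}
If $p\le p_{-\epsilon}(\Phi)$, then $\mu I_\theta\le(1-\epsilon)\Phi$ or $\min\{J_g(p),J_c(p)\}\le(1-\epsilon)\log n$.

In the first case, if $\Phi=\Phi_1$, then $\mu I_\theta\le(1-\epsilon/2)\Phi_0$ by Lemma~\ref{lem:phi}, and the item-limited proof applies. If $\Phi=\Phi_2$, then $K\to\infty$ because $\Phi\to\infty$, and the code-limited proof applies.

In the second case we are done if $K=n^{o(1)}$. If $\log K=\Omega(\log n)$, then $sI_g=O(\log K)$, so (A2) gives $m=\omega(s)$. As $mp=O(\log n)$, we get $\mu=o(\log K)$ and return to the first case. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:spread}}
\subsection{Achievability proof}
Let $p_1=(1+\epsilon/2)\Phi_0/(sI_\theta)$, so that $p-p_1=\Omega(p)$. The next lemma holds even when a typical cell is empty.

\begin{lemma}\label{lem:decode}
Assume that $q>g$ or that $g$ is bounded. Form the cells from a deterministic labelling $o(1)$-close to $\sigma$, and observe ratings at rate $p_1$. Fix an item and a cluster whose code $C$ is MDS. With probability $1-o(e^{-L})$, the true column is the unique codeword of $C$ with largest agreement.
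\end{lemma}

Compute $\sigma^0$ by Lemma~\ref{lem:graph}, and condition on a graph for which it succeeds. Put each observation in a training sample with probability $p_1/p$, and hold out the others. For every $cr$-dimensional subspace $\cC'\subseteq\F^K$, form a matrix $V(\cC')$ by choosing for each item a vector of $\cC'$ with largest training agreement under $\sigma^0$. There are at most $q^{Kcr}$ such candidates.

The column space $\cC$ of $V$ has dimension $cr$. It is therefore the product of the codes of the clusters, and each of these is MDS. By Lemma~\ref{lem:decode} and a union bound, $V(\cC)=V$ whp. If $\cC'\ne\cC$, then $V(\cC')$ differs from $V$ in more than $w$ columns. Otherwise their common columns would span $\cC$ and lie in $\cC'$.

Whp each cell has at most $sp_1+\sqrt{s\log(nm)}=o(s)$ training entries. Given the training sample, the other entries are observed independently at a rate $p_2\ge p-p_1$. Fix $t$ with $I(t)\ge I_\theta/2$. Consider the exponential moment, at $t$, of a candidate's held-out agreement minus that of $V$. By~\eqref{eq:mgf}, each cell on which they differ contributes a factor at most
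\[
(1-p_2I(t))^{s-o(s)}(1+p_2e^t)^{o(s)}\le e^{-\Omega(\mu)}\le e^{-\Omega(r/g)},
\]
where the last step uses Lemma~\ref{lem:phi}. So the probability that some wrong candidate does at least as well as $V$ is at most
\[
q^{Kcr}e^{-\Omega(wr/g)}=\exp\Big(\frac rg\big(K^2\log q-\Omega(w)\big)\Big)\to0 .
\]
Thus the candidate with largest held-out agreement is $V$ whp.

Now run Phase 2 with this matrix and all of $Y$. Remove the conditioning, and apply Lemma~\ref{lem:exact} with $\widehat V=V$ and $p'=p$. Its event and the events above hold together whp, and on their intersection the output is $M$. \hfill$\blacksquare$

\subsection{Converse Proof}
Use Lemma~\ref{lem:base} with $w'=w+\lceil m/\log m\rceil$. The families in the item-, grouping- and clustering-limited proofs then consist of $w$-spread instances, all with the same code $C$. If $\mu I_\theta\le(1-\epsilon)\Phi_0$, the item-limited proof applies. Otherwise $\min\{J_g(p),J_c(p)\}\le(1-\epsilon)\log n$. Then $sI_g\le\log n$, so $sI_g=\omega(\log K)$ forces $K=n^{o(1)}$, and the user-swap proof applies. \hfill$\blacksquare$

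\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Proofs of Lemmas for the Achievability Proofs}
\subsection{Proof of Lemma~\ref{lem:phi}}
Let $\tau$ be the $r$th smallest of $g$ independent standard exponential variables. Then $e^{-\Lambda(x)}=\P[\tau>x]$. The density of $\tau$ is proportional to $(1-e^{-x})^{r-1}e^{-dx}$. It is log-concave, and hence so is its tail function. Thus $\Lambda$ is convex with $\Lambda(0)=0$ and $\Lambda(\Phi_0)=L$, which gives the first assertion.

The bound $e^{-\Lambda(x)}\le(eg/d)^de^{-dx}$ gives $\Phi_0\le\Phi_1+1$. By memorylessness, $\tau$ has the law of $\sum_{i=d}^gZ_i/i$ with independent standard exponentials $Z_i$. The term $i=d$ alone gives $d\Phi_0\ge L$. The remaining sum has mean at least $\log(g/d)-1$ and variance at most $1$. By Chebyshev's inequality it is at least $\log(g/d)-3$ with probability at least $3/4$. Since $\P[Z_d>L-1]=e^{1-L}$, we get $\P[\tau>\Phi_1-4]\ge e^{-L}$. So $\Phi_0\ge\Phi_1-4$.

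Finally, $\P[\Bin(g,1-e^{-\Phi_0})\le r-1]=e^{-L}<1/2$. A binomial law has a median no larger than the ceiling of its mean, so $g(1-e^{-\Phi_0})\ge r-1$. Hence $g\Phi_0\ge\max\{r-1,L\}\ge r/2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:graph}}
Choose $\eta\to0$ with $\eta^2sI_g=\omega(\log K)$. Call a set of $s$ users \emph{dense} if it spans at least $\binom s2(\alpha-\eta(\alpha-\beta)/2)$ edges. Call it \emph{mixed} if it has fewer than $(1-\eta)s$ users in every group.

A true group spans $\binom s2\alpha$ edges in expectation. In a mixed set at least $\eta\binom s2$ pairs join different groups, so the expectation is at most $\binom s2(\alpha-\eta(\alpha-\beta))$. Apply~\eqref{eq:chernoff} with $N=\alpha\binom s2$, and use $(\alpha-\beta)^2\ge\alpha I_g$. A given group fails to be dense, or a given mixed set is dense, with probability at most $\exp(-\eta^2I_g\binom s2/12)$. There are at most $\binom ns\le(eK)^s$ sets, so whp neither happens.

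Output any partition into dense sets. Each part has at least $(1-\eta)s$ users in one group. Different parts correspond to different groups, since $\eta<1/2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:pilot}}
Put $N=smp_1$. Choose $\eta\to0$ with $\eta^2sp_1=\omega(\log(1/\eta))$ and $\eta^2mp_1=\omega(\log K)$. For a set $S$ of $s$ users and $y\in\F^m$, let $A(S,y)$ count the pairs $(u,j)\in S\times[m]$ with $Y_{uj}=y_j$. Then
\begin{equation}\label{eq:mean}
\E A(S,y)=(1-\theta)N-(1-\theta-\theta')\,p_1\sum_{u\in S}\dH(v_{\sigma(u)},y).
\end{equation}

We need a union bound that does not depend on $q$. Fix $S$. In each column, weight the symbols by their expected counts in $S$; the total weight is $sp_1$. Keep each symbol of weight at least $\eta sp_1$ as a singleton class. Merge the others greedily, closing a class once its weight reaches $\eta sp_1$. This gives at most $1+1/\eta$ classes, each a singleton or of weight at most $2\eta sp_1$.

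Count the observations lying in the class of $y_j$, instead of those equal to $y_j$. The new count is at least $A(S,y)$, and its mean is at most $\min\{N,\E A(S,y)+2\eta N\}$. There are at most $(eK)^s(1+1/\eta)^m=e^{o(\eta^2N)}$ such counts. By~\eqref{eq:chernoff}, whp
\[
A(S,y)\le\E A(S,y)+3\eta N\ \text{ for all }S,y,\qquad A(G_a,v_a)\ge(1-\theta-\eta)N\ \text{ for all }a .
\]

Output any partition into sets $S$ of size $s$, each with a vector $y$ satisfying $A(S,y)\ge(1-\theta-\eta)N$. The truth is one such choice. For any such pair,~\eqref{eq:mean} gives $\sum_{u\in S}\dH(v_{\sigma(u)},y)=O(\eta sm)$. So $\dH(v_a,y)=O(\eta m)$ for some $a$. All other rating vectors are at distance $\Omega(m)$ from $y$, whence $|S\setminus G_a|=O(\eta s)$. Different parts again correspond to different groups. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:exact}}
Fix a small $\kappa>0$ and $t$ with $I(t)\ge(1-\kappa)I_\theta$. By Markov's inequality, a competitor scores at least as much as the truth with probability at most the expected ratio of their scores. This expectation is a rating factor times a graph factor. Call $u$ \emph{moved} if $\sigma'(u)\ne\sigma(u)$, and let $k$ be the number of moved users.

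Consider a user moved from $a$ to $b$. Apart from $o(m)$ items, its entries are available and $\widehat v_a,\widehat v_b$ are both correct. Such an item contributes $1-p'I(t)$ if $V_{aj}\ne V_{bj}$, by~\eqref{eq:mgf}, and $1$ otherwise. Each exceptional item contributes at most $1+p'e^t$. The rating factor of this user is therefore at most
\begin{equation}\label{eq:user}
\exp\big(-(1-2\kappa)\,\dH(v_a,v_b)\,p'I_\theta\big).
\end{equation}

\emph{Case 1: $s^2I_{c2}\ge12\log n$.} A pair of users with true edge probability $P$ and candidate probability $P'$ contributes
\[
\sqrt{PP'}+\sqrt{(1-P)(1-P')}\le\exp\big(-\tfrac12(\sqrt P-\sqrt{P'})^2\big).
\]
Let $f_a\in\mathbb R^K$ list the square roots of the edge probabilities from group $a$ under $\pi$, and define $f'_a$ likewise under $\pi'$. Let $\Delta$ count the pairs of labels that share a cluster in exactly one of $\pi,\pi'$. Then $\sum_b\|f_b-f'_b\|^2=2\Delta I_{c2}$.

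Each group has at least $(1-\eta)s$ unmoved users. Pairs of unmoved users contribute at least $(1-\eta)^2s^2\Delta I_{c2}/2$ to the negative exponent. The pairs formed by a user moved from $a$ to $b$ and the unmoved users contribute at least
\[
\frac{(1-\eta)s}2\|f_a-f'_b\|^2\ge\frac{(1-\eta)s}2\Big((1-\sqrt\eta)\|f_a-f_b\|^2-\eta^{-1/2}\|f_b-f'_b\|^2\Big).
\]
At most $\eta s$ users move into each label, so the subtracted terms total at most $\sqrt\eta\,s^2\Delta I_{c2}$. Also, $\frac s2\|f_a-f_b\|^2$ equals $sI_g$ if $a,b$ share a cluster of $\pi$, and $sI_{c1}+(g-1)sI_{c2}$ otherwise. Together with~\eqref{eq:user}, this bounds the expected ratio by
\[
\exp\big(-(1-2\kappa)kJ-s^2\Delta I_{c2}/4\big),\qquad J=\min\{J_g(p'),J_c(p')\}.
\]
The partition $\pi'$ is determined by the $\Delta$ pairs on which it differs from $\pi$. So the sum over all competitors is at most
\[
\big(1+Ke^{-(1-2\kappa)J}\big)^n(1+n^{-3})^{K^2}-1 .
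\]
For small $\kappa$ this tends to zero, since $J\ge(1+\epsilon')\log n$ and $J=\omega(\log K)$.

\emph{Case 2: $s^2I_{c2}<12\log n$.} Only pairs that share a group in exactly one of $\sigma,\sigma'$ matter. A pair separated by $\sigma'$ contributes at most $e^{-I_g/2}$. A pair joined by $\sigma'$ has true probability $P\le\beta$ and contributes
\[
P\sqrt{\alpha/\beta}+(1-P)\sqrt{(1-\alpha)/(1-\beta)},
\]
where the first term is absent if $\beta=0$. This is largest at $P=\beta$, so it too is at most $e^{-I_g/2}$. Each moved user forms at least $(1-\eta)s$ pairs of each kind with unmoved users. The expected ratio is thus at most $e^{-(1-2\kappa)kJ'}$, where
\[
J'=\min\{\delta_g,\delta_c\}mp'I_\theta+sI_g=\omega(\log K).
\]
If $\log K=\Omega(\log n)$, then $J'=\omega(\log n)$. If $K=n^{o(1)}$, then $gsI_{c2}<12(g/s)\log n=o(\log n)$. Since $\sqrt{I_{c1}}=\sqrt{I_g}+\sqrt{I_{c2}}$, it follows that $J\le(1+o(1))J'+o(\log n)$. Either way $J'\ge(1+\epsilon'/2)\log n$, and the union bound over $\sigma'$ finishes the proof. \hfill$\blacksquare$

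\subsection{Proof of Lemma~\ref{lem:margin}}
Fix a small $\kappa>0$, then $t$ with $I(t)\ge(1-\kappa)I_\theta$, then a constant integer $Q$ with $e^t/Q\le\kappa I_\theta$. Split the wrong symbols of a cell into at most $Q$ classes of size at most $\lceil(q-1)/Q\rceil$. An observation from a correctly labelled user falls in a given class with probability at most $\theta'+1/Q$. The largest wrong count is at most the largest class count. Summing over classes gives
\[
\E e^{-tD_{aj}}\le Q\big(1-pI(t)+pe^t/Q\big)^{s-o(s)}(1+pe^t)^{o(s)}\le e^{-(1-3\kappa)\mu I_\theta}\le z,
\]
because $\mu\to\infty$. Cells are independent, so Markov's inequality gives (i).

For (ii), the failure probability is at most $\sum_{k\ge d}\binom{|B|}kz^k\le\sum_{k\ge d}(e|B|z/d)^k$. Since $x\ge\Phi_1-4$,
\[
e|B|z/d\le e^{5+o(x)-\epsilon x/2}\,e^{-L/d}=o(e^{-L/d}).
\]
The sum is therefore $o(e^{-L})$. \hfill$\blacksquare$

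\subsection{Proof of Lemma~\ref{lem:cut}}
Choose a basis from the family. A nonempty cut contains one of its at most $\rho$ members, since otherwise $U$ would contain the whole family. Delete that member from the family and from the cut. What remains is a cut of size $k-1$ in a family of rank at most $\rho$. There is only one set of size zero, so induction on $k$ gives the bound. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:decode}}
If $\Phi_0\to\infty$, apply Lemma~\ref{lem:margin}(ii) at rate $p_1$, with $x=\Phi_0$ and $\epsilon/2$ in place of $\epsilon$.

Now let $\Phi_0$ be bounded. By Lemma~\ref{lem:phi}, $d\to\infty$, so $q>g\to\infty$. Let $\nu=gsp_1=\Theta(g\Phi_0)$ be the expected number of observations in the $g$ cells. By Lemma~\ref{lem:phi}, $\nu\ge\max\{L,r/2\}$. Call an observation \emph{foreign} if its user is mislabelled. Call the others \emph{correct} or \emph{wrong} according to their values.

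Let the labelling be $\eta$-close to $\sigma$, with $0<\eta=o(1)$. Put
\[
h=\big\lceil\nu\max\{(\log q)^{-1/2},(\log(1/\eta))^{-1/2}\}\big\rceil=o(\nu).
\]
There are at least $h$ foreign observations with probability at most $(e\eta\nu/h)^h=e^{-\omega(\nu)}=o(e^{-L})$.

\emph{Many cells contain a correct observation.} Let $R$ be their number, and put
\[
\rho_0=1-e^{-\Phi_0},\qquad\rho_1=1-e^{-(1+\epsilon/4)\Phi_0},\qquad\rho_2=1-e^{-(1+\epsilon/3)\Phi_0}.
\]
Since $1-\theta\ge I_\theta$, the variable $R$ stochastically dominates $\Bin(g,\rho_2)$ for large $n$. Since $\Phi_0$ is bounded, $\rho_0/\rho_1$ and $\rho_1/\rho_2$ are at most $1-\kappa$ for a constant $\kappa>0$.

Let $P_1=\P[\Bin(g,\rho_1)\le r-1]$. Lemma~\ref{lem:phi} gives $P_1\le e^{-(1+\epsilon/4)L}$. It also gives $r-1\le(1-\kappa)g\rho_1$, so $P_1\le e^{-\Omega(\nu)}$ by~\eqref{eq:chernoff}. We can obtain $\Bin(g,\rho_1)$ from $\Bin(g,\rho_2)$ by deleting each success independently with probability $1-\rho_1/\rho_2\ge\kappa$. If there are fewer than $r+2h$ successes, deleting at most $2h$ specified ones leaves fewer than $r$. Hence
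\[
\P[R<r+2h]\le\kappa^{-2h}P_1=P_1^{1-o(1)}=o(e^{-L}).
\]

\emph{No codeword fits many wrong observations.} Suppose that $R\ge r+2h$ and that there are fewer than $h$ foreign observations. Let $y$ be a false codeword. Let $S$ be the set of cells that contain a correct observation and on which $y$ equals the truth. Then $|S|\le r-1$, and $y$ misses at least $R-|S|$ correct observations. To do as well as the truth, $y$ must match at least $r-|S|+h$ wrong observations.

Condition on the positions and types of the observations, and let $Z$ be their number. The wrong values are independent, each uniform on $q-1$ symbols. There are at most $2^Z$ choices of $S$. Since $C$ is MDS, exactly $q^{r-|S|}$ codewords equal the truth on $S$. There are at most $2^Z$ choices of $r-|S|+h$ wrong observations, and a given codeword matches them all with probability at most $(q-1)^{-(r-|S|+h)}$. The conditional probability that such a $y$ exists is thus at most $4^Z2^r(q-1)^{-h}$. Finally $\E4^Z\le e^{3\nu}$, $r\le2\nu$ and $h\log q=\omega(\nu)$. So this probability averages to $e^{-\omega(\nu)}=o(e^{-L})$. \hfill$\blacksquare$

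\section{Proofs of Lemmas for the Converse Proofs}
\subsection{Proof of Lemma~\ref{lem:tilt}}
The case $J=0$ is trivial. Let $R=e^J\sqrt{PQ}$, a product law, and let $\ell=\log(Q/P)$ on its support. The bijection shows that $\ell$ is symmetric about zero under $R$. The inequality $x^2\le\sinh^2x$ gives $\sqrt{ab}\log^2(a/b)\le4(\sqrt a-\sqrt b)^2$. Hence
\[
\mathrm{Var}_R(\ell)\le\sum_i\frac{8(1-B_i)}{B_i}\le16J .
\]
By symmetry and Chebyshev's inequality, $R\{0\le\ell\le8\sqrt J\}\ge1/4$. On this set $P=e^{-J-\ell/2}R\ge e^{-J-4\sqrt J}R$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:base}}
Choose $\kappa$ with $\max\{\delta_g,\delta_c\}+2\kappa\le1-1/q$ for all $n$. Each coordinate, and each difference of two coordinates, is a nonzero linear functional on $C^c$. At a uniform vector it is therefore nonzero with probability $1-1/q$.

Let $\delta$ be $\delta_g$ or $\delta_c$, according to the close pair wanted, and put $f=(\delta+2\kappa)/(1-1/q)\le1$. Draw $m$ independent uniform columns from $C^c$, and leave the first $\lceil fm\rceil$ unchanged. In the others, set the first cluster to zero for a close pair within a cluster. For a close pair across clusters, overwrite it with a copy of the second cluster instead.

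In the first construction, pairs in the first cluster have expected distance $(\delta+2\kappa)m+O(1)$. In the second, this holds for corresponding rows of the first two clusters. All other pairs have expected distance $(1-1/q)m$. Hoeffding's inequality and a union bound over $K^2$ pairs give all the distance claims whp.

If $V$ is not $w'$-spread, some nonzero functional on $C^c$ vanishes on all but at most $w'$ of the unchanged columns. This has probability at most
\[
q^{cr}\binom m{w'}q^{-(fm-w')},
\]
which tends to zero when $K,w'=o(m)$. \hfill$\blacksquare$

\end{document}
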